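# Exact Communication Loads for Distributed Computing over Heterogeneous Star Networks: Computation-Limited Classes and Two Storage Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded distributed computing spends storage and computation to save communication. We study a MapReduce system over a star network in which every node has its own storage and computation budgets. Files are stored uncoded, and the shuffle has one uplink and one downlink round with arbitrary codes. For all budgets, we give an outer bound on the upload–download region. It is exact when the nodes form any number of classes, each with enough storage to use its computation budget. In this regime, upload and download cannot in general be minimized together. When computation is unconstrained and there are two storage sizes, we determine the minimum upload and, separately, the minimum download, for all class sizes and storage values. This also settles server-based and device-to-device coded caching with two cache sizes, under uncoded placement and with at least as many files as users. Clique XOR delivery minimizes the download for two storage sizes, but can fail to do so for three. The converses use an entropy inequality that orders the intermediate values instead of the nodes.

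## I. Introduction

Mobile devices that share a computation usually differ in both memory and processing power. A standard model for such a computation is MapReduce [1]. Nodes map their stored files to *intermediate values* (IVs), exchange the IVs in a shuffle phase, and reduce them to outputs.

Li *et al.* [2] showed that repeated mapping creates coded multicast opportunities, and found the optimal tradeoff between storage and communication on a shared link. Ezzeldin *et al.* [3] and Yan, Yang and Wigger [4] then counted the computed IVs as a separate resource.

Wireless devices normally communicate through an *access point* (AP), so there is both an upload and a download [5]. For this star network, Yan, Tang, Tao and Huang [6] characterized the tradeoff among storage, computation, upload and download. They found that one scheme minimizes both communication loads. Their model constrains only the total storage and the total computation, so resources can be moved freely between nodes.

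Much less is known for individual budgets. The minimum upload is the minimum load on a shared link. With unequal storage, it is known for three nodes [7], for total storage at most $2$ or at least $K-1$ copies of the data on $K$ nodes, and when the smallest storage exceeds a threshold [8]. The download corresponds to coded caching with unequal caches. Ibrahim, Zewail and Yener [9] solved that problem, under uncoded placement, for three users and for total storage at most $1$ or at least $K-1$. They also optimized XOR delivery by a linear program, which matched their lower bound numerically. Asadi *et al.* [10] gave a scheme for two cache sizes. Other designs also change the assignment of output functions [11], [12].

In this paper, each node has its own two budgets. *The main contribution is an exact solution, for any number of nodes, in two regimes.*

1. If the nodes form classes that are limited by computation, in the sense of (2), we determine the entire upload–download region. A strong node can compute for a weak one, which can lower the upload while raising the download.
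2. If computation is unconstrained and there are two storage sizes, we determine the minimum upload and the minimum download. In particular, the linear program of [9] is optimal for two sizes. A five-node example shows that it is not always optimal for three.

The converses in [8], [9] follow the acyclic argument of [14], which reveals information one node at a time; see also [15]. We additionally order the individual IVs by a cost and divide the entropy of a signal along that order. The entropy function involved is the usual index coding polymatroid [16], [17]. The division is Edmonds' greedy construction [18], expressed through the Lovász extension [19].

*Paper Organization:* Section II gives the model and Section III states the results. Sections IV and V contain the schemes and the converses. Section VI concludes the paper.

*Notations:* We write $[n]=\{1,\ldots,n\}$, $[m:n]=\{m,\ldots,n\}$ and $x^+=\max\{x,0\}$. For a vector $p$, put $p(\mathcal S)=\sum_{k\in\mathcal S}p_k$. The indicator of a set $\mathcal J$ is $\mathbf 1_{\mathcal J}$, and $\oplus$ is bitwise XOR.

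## II. System Model

There are $K\ge2$ nodes and $N$ files $w_1,\ldots,w_N$. Node $k$ needs the IVs $v_{k,n}=f_{k,n}(w_n)\in\mathbb F_2^V$, $n\in[N]$. The three phases are those of [6].

1) **Map Phase:** Node $k$ stores a set $\mathcal M_k$ of files and computes a set $\mathcal C_k\subseteq\{v_{j,n}:j\in[K],\,w_n\in\mathcal M_k\}$.

2) **Shuffle Phase:** Node $k$ uploads an $l_k$-bit function $X_k$ of $\mathcal C_k$. The AP broadcasts an $l$-bit function $X$ of $U\triangleq(X_1,\ldots,X_K)$.

3) **Reduce Phase:** Node $k$ recovers $v_{k,1},\ldots,v_{k,N}$ from $(X,\mathcal C_k)$, whatever values the IVs take.

**Definition 1 (Communication Loads).** The upload is $L=\sum_kl_k/(NV)$ and the download is $D=l/(NV)$.

**Definition 2 (Achievable Region).** Given budgets $\mathbf m\in[0,1]^K$ and $\mathbf c$, the region $\mathcal R(\mathbf m,\mathbf c)$ consists of the pairs $(L,D)$ with the following property. For every $\epsilon>0$, there are $N,V$ and a scheme with $|\mathcal M_k|\le(m_k+\epsilon)N$, $|\mathcal C_k|\le(c_k+\epsilon)N$, and loads at most $L+\epsilon$ and $D+\epsilon$. The smallest upload and download in the region are $L^*$ and $D^*$.

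**Definition 3 (Clique Scheme).** In a clique scheme, every broadcast bit is an XOR of bits wanted by distinct nodes, each of which knows the other terms. Every missing bit is delivered by such an XOR.

*Remark 1 (Conventions).* Our communication loads are $K$ times those of [6]. The region is closed, and it is convex because the files can be split between schemes. A node gains nothing from a file that it never maps, so we assume $m_k\le c_k$.

## III. Main Results

We begin with an example in which upload and download conflict.

### A. A Toy Example

Let $K=6$ and $N=24$. Nodes $1,2$ are weak: each stores $12$ files and computes $24$ IVs. Nodes $3,\ldots,6$ are strong: each stores $18$ files and computes $36$ IVs. For each weak node $a$ and strong node $b$, three files are stored at $a$ and at the strong nodes other than $b$. Lengths below are in IVs.

In the first scheme, each weak node uploads the $12$ IVs that the other lacks, and the AP broadcasts $12$ XORs. The strong nodes apply the scheme of [6] in one group of four, with upload $8$ and download $6$. This gives $(L,D)=(4/3,3/4)$.

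In the second scheme, the strong nodes use groups of three, with upload $12$ and download $8$. Each then has six computations left, with which it forms three of the $12$ XORs for the weak nodes. This gives $(L,D)=(1,5/6)$.

Theorem 1 below yields $L\ge1$, $D\ge3/4$ and $L+4D\ge13/3$. For the last bound, take $p_1=p_2=2$ and all other prices equal to $1/2$ in (6). The segment between the two points is therefore the whole Pareto boundary.

### B. Computation-Limited Classes

Let $\mathcal P(\mathbf m,\mathbf c)$ be the set of pairs $(L,D)$ for which there are nonnegative numbers $x_{k,s}$ for $s\in[2:K+1]$, $x'_{k,s}$ for $s\in[K+1]$, and $h_k$, such that

$$\sum_s(x_{k,s}+x'_{k,s})=1-m_k,\qquad k\in[K],\tag{1a}$$

$$\sum_s(s-1)(x_{k,s}+x'_{k,s})+h_k\le c_k-m_k,\qquad k\in[K],\tag{1b}$$

$$\sum_{k,s}x'_{k,s}\le\sum_kh_k,\tag{1c}$$

$$L\ge\sum_{k,s}\Big(\frac{x_{k,s}}{s-1}+\frac{x'_{k,s}}s\Big),\qquad D\ge\sum_{k,s}\frac{x_{k,s}+x'_{k,s}}s.\tag{1d}$$

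Terms with $x_{k,1}$ are omitted. Here $x_{k,s}$ is the amount that node $k$ receives in *self-served* groups of size $s$. The amount $x'_{k,s}$ is received in *helped* groups, whose XOR is formed by an outside node. The amount $h_k$ is what node $k$ computes as a helper.

For $m_k<1$, put $\tau_k=(c_k-m_k)/(1-m_k)$. A *class* is a set $\mathcal K$ of nodes with equal budgets. It is *computation-limited* if its nodes satisfy $m_k<1$ and

$$\lceil\tau_k\rceil\le|\mathcal K|\,m_k.\tag{2}$$

**Theorem 1.** For all budgets, $\mathcal R(\mathbf m,\mathbf c)\subseteq\mathcal P(\mathbf m,\mathbf c)$. Equality holds if the nodes can be partitioned into computation-limited classes.

The corner point $P_i$ of [6], for $i<K$, is the case of one class with $\tau_k=Km_k=i$. Let $\psi$ be the piecewise linear function with $\psi(s)=1/s$ at the positive integers.

**Corollary 1.** Suppose that the nodes form computation-limited classes and every $\tau_k\ge1$. Then

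$$D^*=\sum_k(1-m_k)\,\psi(\tau_k+1).\tag{3}$$

The pair $(L^*,D^*)$ is achievable if and only if all the $\tau_k$ lie in one interval $[t,t+1]$ with $t$ an integer.

**Corollary 2.** Fix $\mu>0$. Suppose that $\mu\le m_k\le1-\mu$ and $1+\mu\le c_k\le1/\mu$ for all $k$, with no assumption on classes. For large $K$, every point of $\mathcal P(\mathbf m,\mathbf c)$ is achievable within a factor $1+O_\mu(K^{-1/3})$.

### C. Two Storage Sizes

Now let computation be unconstrained. Class $\mathcal A$ has $K_A$ nodes with storage $m_A$, and class $\mathcal B$ has $K_B$ nodes with storage $m_B$. Put $r_A=K_Am_A$ and $r_B=K_Bm_B$.

A *staircase* is a sequence of integer pairs $(i,j_i)$, $i\in[i_0:\ell]\subseteq[0:K_A]$, such that

$$K_B\ge j_{i_0}>j_{i_0+1}>\cdots>j_\ell\ge0,$$

and either $i_0=0$ or $j_{i_0}=K_B$. Its weights $\theta_i$ sum to one and satisfy

$$\theta_i\,\frac{K_B-j_i}{j_i+1}=\theta_{i-1}\,\frac{K_A-i+1}{i},\qquad i_0<i\le\ell.\tag{4}$$

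It defines the point

$$\Big(\sum_i\theta_ii,\ \ \sum_i\theta_ij_i,\ \ \theta_{i_0}\frac{K_B-j_{i_0}}{j_{i_0}+1}+\sum_i\theta_i\frac{K_A-i}{i+1}\Big).\tag{5}$$

Let $\Sigma(K_A,K_B)$ contain these points and those obtained by exchanging the roles of the classes. The first coordinate always refers to $\mathcal A$. For a finite set $\Sigma$, let $\operatorname{Env}\Sigma$ be the least third coordinate of a convex combination of its points whose first two coordinates are at most $r_A$ and $r_B$.

**Theorem 2.** Suppose that computation is unconstrained, $K_A,K_B\ge1$, and $r_A+r_B\ge1$. Then

$$D^*=\operatorname{Env}\Sigma(K_A,K_B),$$

$$L^*=\operatorname{Env}\Big(\big(\Sigma(K_A-1,K_B)+(1,0,0)\big)\cup\big(\Sigma(K_A,K_B-1)+(0,1,0)\big)\Big).$$

The theorem does not assert that one scheme attains both minima.

**Corollary 3.** Consider coded caching with two cache sizes, uncoded placement, zero-error delivery and at least $K$ files. The optimal worst-case rate with a server is $\operatorname{Env}\Sigma(K_A,K_B)$. If $r_A+r_B\ge1$, the optimal worst-case device-to-device rate is the value $L^*$ of Theorem 2.

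Staircases are realized by clique schemes. Such schemes no longer suffice with a third storage size.

**Theorem 3.** Let $K=5$ and $\mathbf m=(12,15,15,21,21)/42$, with unconstrained computation. A binary linear scheme has download $25/21$. The infimum of the download over all placements and all clique schemes is strictly larger.

*Remark 2 (Relation to Earlier Schemes).* The staircase consisting of all pairs with $i+j_i=t$ is the Maddah-Ali–Niesen (MAN) scheme [13]. Every staircase is a feasible solution of the linear program of [9]. Helper nodes appear in [20], and nodes acting as servers appear in [8], [21]. What is new here is the identification of the optimal schemes and the proof that no code does better.

The corollaries are proved in Appendix B and Theorem 3 in Appendix C.

## IV. Achievability

Throughout, proportions are approximated by rationals, and $N,V$ are chosen so that all divisions are exact.

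### A. Computation-Limited Classes

Both regions in Theorem 1 are closed, convex and upward closed in the nonnegative quadrant. It is therefore enough to attain the minimum of $\alpha L+\beta D$ over $\mathcal P$ for each $\alpha,\beta>0$. By linear programming duality, this minimum is the supremum of

$$\sum_k\big[(z_k-p_k)(1-m_k)-p_k(c_k-m_k)\big]\tag{6}$$

over prices $0\le p_0\le p_k$, $k\in[K]$, where

$$z_k=\min_{s\in[K+1]}\Big\{sp_k+\frac{\alpha+\beta}s+\min\Big(p_0,\frac{\alpha}{s(s-1)}\Big)\Big\}\tag{7}$$

and $\alpha/0=\infty$. Take an optimal solution of (1), averaged within each class. It has two properties.

*Every size $s$ used by node $k$ satisfies $s-1\le\lceil\tau_k\rceil$.* The decrease of $\alpha/s+\min(p_0,\alpha/(s(s-1)))$ from $s$ to $s+1$ is the point of $[\alpha/(s(s+1)),\,\alpha/(s(s-1))]$ nearest to $p_0$. This decrease is nonincreasing in $s$, so the expression in (7) is strictly convex. By complementary slackness, node $k$ uses at most two consecutive sizes. By (1b), the mean of $s-1$ is at most $\tau_k$, which proves the claim. In particular, (2) gives $s\le K$.

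*No class both gives and receives help.* Otherwise, for one of its nodes, decrease $h_k$ and some $x'_{k,s}$ by $\epsilon$, and increase $x_{k,s+1}$ by $\epsilon$. The solution stays feasible, $L$ is unchanged, and $D$ decreases.

1) *Map Phase:* Divide the files and IVs in the proportions of the following experiment. Independently in each class $\mathcal K$, store a file at a uniformly chosen set of $\lfloor|\mathcal K|m_k\rfloor$ or $\lceil|\mathcal K|m_k\rceil$ nodes, with mean size $|\mathcal K|m_k$.

For an IV missing at node $k$, choose a kind of group and a size $s$ in proportion to $x_{k,s}$ and $x'_{k,s}$. Its group consists of $k$ and $s-1$ uniformly chosen holders in the same class. These exist by (2).

For a helped group, also choose a class in proportion to its total $h$, and a uniformly chosen holder in that class as the helper. A helping class has $\tau_k>0$, so by (2) it holds every file. The chosen holders compute the IV. Each node also computes its own IVs from its stored files.

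2) *Shuffle Phase:* By symmetry, for a fixed group, kind and helper, all members want blocks of the same length.

In a helped group, the helper uploads the XOR of the $s$ blocks and the AP forwards it.

A self-served group follows [6]. Each block is cut into $s-1$ parts, one for each other member. Each member uploads the XOR of the parts assigned to it. The AP broadcasts the $s-1$ XORs of consecutive uploads.

3) *Reduce Phase:* In a self-served group, a member recovers all uploads from the chain and its own upload. In both kinds of group, it then cancels the blocks of the other members, which it has computed.

*Performance Analysis:* A member computes $s-1$ IVs for each IV that it receives, and at most $h_kN$ IVs as a helper. The budgets therefore hold by (1b). Each delivered IV costs download $1/s$. It costs upload $1/(s-1)$ in a self-served group and $1/s$ in a helped group. These are the loads in (1d).

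### B. Staircase Schemes

For now, let the AP know all IVs. Spread a fraction $\theta_i$ of the files evenly over all sets with $i$ nodes of $\mathcal A$ and $j_i$ nodes of $\mathcal B$. Call these the files of level $i$.

For $i_0<i\le\ell$, send one XOR for each set $\mathcal S$ with $i$ nodes of $\mathcal A$ and $j_i+1$ nodes of $\mathcal B$. Its terms are as follows.

- For $k\in\mathcal S\cap\mathcal B$, use the IVs of node $k$ from the files stored exactly at $\mathcal S\setminus\{k\}$.
- For $k\in\mathcal S\cap\mathcal A$, use its IVs from the files of level $i-1$ whose holders include $\mathcal S\setminus\{k\}$. Each such IV is divided equally among its $\binom{j_{i-1}}{j_i+1}\ge1$ eligible sets.

Every member knows the other terms. Summed over $\mathcal S$, the normalized length of one term of the first or second type is the left or right side of (4). So the lengths agree.

The demands of $\mathcal B$ at level $i_0$ and of $\mathcal A$ at level $\ell$ remain. Serve them by MAN delivery within each class. The storage and download are then given by (5).

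*Upload.* Let one node store every file and upload the signals of a staircase for the other nodes. Rotating this role within a class gives the points in the formula for $L^*$.

*Download.* The AP can obtain the IVs of any stored file on the uplink. Only the trivial staircase $(0,0)$ leaves files unstored, so we show that it is not needed when $r_A+r_B\ge1$. Assume $m_A\le m_B$. Take an optimal mixture with the least weight on the trivial staircase, and suppose that this weight is positive.

Both budgets are tight, since otherwise some unstored files could be stored once in a class with spare room. The rest of the mixture therefore has total storage greater than one. Combining a small part of it with trivial weight gives a sub-mixture with total storage one, in the proportion $r_A:r_B$.

The same storage is realized by mixing the MAN scheme for $t=1$ with the staircase $(0,1)$. Both meet the lower bound (17) below, for $s=1$, with equality. Replacing the sub-mixture by them does not increase the download and reduces the trivial weight. This is a contradiction.

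## V. Converse

All bounds below are linear in the budgets, so the $\epsilon$ of Definition 2 can be ignored.

### A. Ordering the Intermediate Values

Fix a scheme and let the IVs be independent and uniform. Let $\mathcal D_k=\{v_{k,n}:n\in[N]\}\setminus\mathcal C_k$ and $\mathcal D=\bigcup_k\mathcal D_k$. For $v\in\mathcal D_k$, let $\mathcal S_v$ consist of $k$ and the nodes that compute $v$. Then $|\mathcal S_v|\ge2$. Put $\mathcal J_k=\{v\in\mathcal D:k\in\mathcal S_v\}$.

For a signal $Y$, a set $\mathcal E\subseteq\mathcal D$ and a function $f\ge0$ on $\mathcal D$, define

$$F_Y(\mathcal E)=\frac1VH(Y\mid\text{all IVs outside }\mathcal E),\qquad\hat F_Y(f)=\int_0^\infty F_Y(\{f>t\})\,dt.$$

Adding $v$ to $\mathcal E$ increases $F_Y$ by $I(Y;v\mid\text{IVs outside }\mathcal E\cup\{v\})/V$. This increment is nonnegative and, by independence, nonincreasing in $\mathcal E$.

Given an ordering of $\mathcal D$, let $\delta(v)$ be the increment at $v$ along that ordering. Then $\delta(\mathcal E)\le F_Y(\mathcal E)$, with equality for prefixes. Hence

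$$\sum_v\delta(v)f(v)\le\hat F_Y(f),\tag{8}$$

with equality if $f$ is nonincreasing along the ordering. Thus $\hat F_Y$ is a maximum of linear forms with nonnegative coefficients. It is monotone, convex and subadditive. Also $\hat F_X(1)\le ND$ and $\hat F_U(1)\le NL$.

Define

$$\Lambda_k^X(g)=\sum_{v\in\mathcal D_k}g(v),\qquad\Lambda_k^U(g)=\Lambda_k^X(g)+\hat F_{X_k}(g).$$

Since $F_{X_k}(\mathcal E)=F_{X_k}(\mathcal E\cap\mathcal J_k)$, both depend only on the values of $g$ on $\mathcal J_k$. Functions are *similarly ordered* if they are all nonincreasing along one ordering of $\mathcal D$.

**Lemma 1.** Let $Y\in\{X,U\}$, and let all the functions below be nonnegative.

(a) If $g_1,\ldots,g_K,b$ are similarly ordered, then

$$\sum_k\Lambda_k^Y(g_k)+\hat F_Y(b)\le\hat F_Y\Big(b+\sum_kg_k\mathbf 1_{\mathcal J_k}\Big).$$

(b) For any $f$ and $\mathcal B\subseteq[K]$, with $j(v)=|\mathcal S_v\cap\mathcal B|$, we have $\sum_{k\in\mathcal B}\Lambda_k^Y(f/j)\le\hat F_Y(f)$.

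(c) If $\kappa\le g_k$ on $\mathcal J_k$ for every $k$, then $\hat F_U(\kappa)\le\sum_k\hat F_{X_k}(g_k)$.

*Proof:* Condition on the IVs outside $\mathcal E$. The chain rule gives

$$V\big(F_Y(\mathcal E)-F_Y(\mathcal E\setminus\mathcal J_k)\big)=I(Y;\mathcal E\cap\mathcal C_k)+I(Y;\mathcal E\cap\mathcal D_k\mid\mathcal C_k).$$

The second term is $V|\mathcal E\cap\mathcal D_k|$, because node $k$ decodes. If $Y=U$, the first term is at least $I(X_k;\mathcal E\cap\mathcal C_k)=VF_{X_k}(\mathcal E)$. Integrating over the level sets of $g$ gives

$$\Lambda_k^Y(g)\le\hat F_Y(g)-\hat F_Y(g\mathbf 1_{\mathcal D\setminus\mathcal J_k}).\tag{9}$$

For (a), use the common ordering. By (8) and (9), $\Lambda_k^Y(g_k)\le\sum_{v\in\mathcal J_k}\delta(v)g_k(v)$. Also $\hat F_Y(b)=\sum_v\delta(v)b(v)$. Add these relations and apply (8) once more.

For (b), apply (9) successively to the nodes of $\mathcal B$ in some order. On $\mathcal J_k$, the argument of $\Lambda_k^Y$ is $f(v)$ if $k$ is the first member of $\mathcal S_v\cap\mathcal B$, and zero otherwise. Average over the orders and use the convexity of $\Lambda_k^Y$.

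For (c), use $F_U\le\sum_kF_{X_k}$ and $\hat F_{X_k}(\kappa)\le\hat F_{X_k}(g_k)$. ∎

The statements for $Y=X$ do not involve the uplink. They remain true if the AP knows all IVs and some files are unstored.

**Lemma 2.** Let $g_1,\ldots,g_K\ge0$ be similarly ordered.

- If $\sum_{k\in\mathcal S_v}g_k(v)\le\beta$ for all $v$, then $\sum_k\Lambda_k^X(g_k)\le\beta ND$.
- If $\sum_{k\in\mathcal S_v}g_k(v)-\min_{k\in\mathcal S_v}g_k(v)\le\alpha$ for all $v$, then $\sum_k\Lambda_k^X(g_k)\le\alpha NL$.

*Proof:* The first claim is Lemma 1(a) with $b=0$. For the second, let $\kappa(v)$ be the minimum. Then $\sum_k\Lambda_k^U(g_k)\le\hat F_U(\alpha+\kappa)\le\alpha NL+\hat F_U(\kappa)$. Lemma 1(c) cancels the last term. ∎

### B. The Outer Bound of Theorem 1

We show that $\alpha L+\beta D$ is at least (6), for all $\alpha,\beta>0$ and all prices.

If $p_k\ge p_0+\alpha+\beta$, then $s=1$ attains (7), and lowering $p_k$ to $p_0+\alpha+\beta$ does not decrease (6). So assume $p_k\le p_0+\alpha+\beta$, which gives $z_k\ge2p_k$. The budgets imply

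$$|\mathcal D_k|\ge(1-m_k)N,\qquad|\mathcal J_k|\le(c_k-1)N+2|\mathcal D_k|.$$

Therefore $N$ times (6) is at most

$$\sum_k\big(z_k|\mathcal D_k|-p_k|\mathcal J_k|\big)=\sum_k\sum_{v\in\mathcal D_k}\big(z_k-p(\mathcal S_v)\big).\tag{10}$$

We divide each summand between the two links. Let $\sigma\in[K+1]$ minimize $\omega(s)=sp_0+\alpha/s$. Put $d(s)=0$ for $s\le\sigma$, and $d(s)=\omega(s-1)-\omega(\sigma)$ for $s>\sigma$. Then $d$ is nonnegative and nondecreasing. With minima over $s\in[K+1]$, define

$$p_k^{\rm u}=\max\Big\{p_0,\frac{\alpha p_k}{\alpha+\beta}\Big\},\qquad p_k^{\rm d}=p_k-p_k^{\rm u}\ge0,$$

$$z_k^{\rm u}=p_0+\min_s\Big\{sp_k^{\rm u}+\frac\alpha s\Big\},\qquad z_k^{\rm d}=\min_s\Big\{sp_k^{\rm d}+\frac\beta s+d(s)\Big\},$$

$$g_k^{\rm u}(v)=\big(z_k^{\rm u}-p^{\rm u}(\mathcal S_v)+d(|\mathcal S_v|)\big)^+,\qquad g_k^{\rm d}(v)=\big(z_k^{\rm d}-p^{\rm d}(\mathcal S_v)-d(|\mathcal S_v|)\big)^+.$$

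Each of the two families is similarly ordered. We check three facts.

*1) We have $z_k^{\rm u}+z_k^{\rm d}\ge z_k$.* If $p_k^{\rm u}=\alpha p_k/(\alpha+\beta)$, drop $d$. The two expressions being minimized become proportional, so the sum is at least $p_0+\min_s\{sp_k+(\alpha+\beta)/s\}\ge z_k$.

Otherwise $p_k^{\rm u}=p_0$, $z_k^{\rm u}=p_0+\omega(\sigma)$ and $p_k^{\rm d}<\beta p_0/\alpha$. For $s>\sigma$,

$$z_k^{\rm u}+sp_k^{\rm d}+\frac\beta s+d(s)=sp_k+\frac\alpha{s-1}+\frac\beta s\ge z_k.$$

For $s\le\sigma$, the quantity $sp_k^{\rm d}+\beta/s=(\beta/\alpha)\omega(s)-s(\beta p_0/\alpha-p_k^{\rm d})$ is smallest at $s=\sigma$. Adding $z_k^{\rm u}$ there gives $p_0+\sigma p_k+(\alpha+\beta)/\sigma\ge z_k$.

*2) The family $g^{\rm d}$ meets the first condition of Lemma 2.* Suppose that $t\ge1$ members of $\mathcal S_v$ have $g_k^{\rm d}(v)>0$. For each, use $z_k^{\rm d}\le tp_k^{\rm d}+\beta/t+d(t)$ and $d(t)\le d(|\mathcal S_v|)$. The sum of their values is at most $\beta$.

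*3) The family $g^{\rm u}$ meets the second condition.* Let $s=|\mathcal S_v|$. Remove a member with the least value, and suppose that $t\in[s-1]$ members with positive values remain. Put $t'=\min\{t,\sigma\}$. Then

$$z_k^{\rm u}\le p_0+\omega(t')+t(p_k^{\rm u}-p_0).$$

So their values sum to at most $t\,[\omega(t')-(s-1)p_0+d(s)]$. If $t\ge\sigma$, the bracket equals $\alpha/(s-1)\le\alpha/t$. If $t<\sigma$, it is at most $\alpha/t$, because $d(s)\le(s-1-\sigma)^+p_0$.

By the first fact, (10) is at most $\sum_k\Lambda_k^X(g_k^{\rm u}+g_k^{\rm d})$. By Lemma 2, this is at most $N(\alpha L+\beta D)$. ∎

### C. The Download in Theorem 2

We may assume that each node computes all IVs of its stored files. In this subsection, the AP may know all IVs and $K_B$ may be zero. Let $\Phi(q_A,q_B)$ be the minimum of $D'+q_Ar_A'+q_Br_B'$ over $(r_A',r_B',D')\in\Sigma(K_A,K_B)$. By linear programming duality, it suffices to prove

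$$D+q_Ar_A+q_Br_B\ge\Phi(q_A,q_B)\tag{11}$$

for all nonnegative prices. By symmetry and continuity, we need only treat $q_A\ge q_B>0$.

Call $1=b_0\ge b_1\ge\cdots\ge b_{K_A}\ge0$ *regular* if $y_i=(1-b_i)/i$ is nonincreasing on $[K_A]$. Put $i(v)=|\mathcal S_v\cap\mathcal A|$ and $y_0=y_1$. Apply Lemma 1(a) with $b(v)=b_{i(v)}$, with $g_k(v)=y_{i(v)}$ for $k\in\mathcal A$, and with $g_k=0$ otherwise. Since $b_i+iy_i=1$,

$$\sum_{k\in\mathcal A}\Lambda_k^Y(y)+\hat F_Y(b)\le\hat F_Y(1).\tag{12}$$

Take $Y=X$, apply Lemma 1(b) to $b$, and collect the terms file by file. This gives

$$D+q_Ar_A+q_Br_B\ge\min_{i,j}\Big\{(K_A-i)y_{i+1}+\frac{K_B-j}{j+1}b_i+q_Ai+q_Bj\Big\}.\tag{13}$$

Here $(i,j)$ counts the holders of a file in the two classes, and the first term is zero for $i=K_A$.

Write $q=q_B$, $\nu=K_B+1$ and $Q=(K_A+2\nu-1)/\nu$. Define

$$G(b)=\min_{j\in[0:K_B]}\Big\{\frac{K_B-j}{j+1}b+qj\Big\},\qquad W(b)=b+G(b).$$

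The function $G$ is concave and nondecreasing, with $G(0)=0$. The inverse of $W$ on $[0,\infty)$ is $Z(w)=\max_j(j+1)(w-qj)/\nu$. Term $j$ exceeds term $j-1$ by $(w-2qj)/\nu$. Hence $j=\min\{\lfloor W(b)/(2q)\rfloor,K_B\}$ attains $G(b)$.

Set $Z(w)=0$ for $w<0$. Comparing slopes gives

$$\Delta(w)\triangleq Z(w)-Z(w-2q)=\min\{w^+/\nu,\,2q\}.$$

For $w\ge0$ we also have

$$G(Z(w+2q))-G(Z(w))=2q-\Delta(w+2q).\tag{14}$$

The next lemma is proved in Appendix A.

**Lemma 3.** Suppose that $q_A>Qq$. There are $\lambda$, an index $\ell\in[0:K_A]$, and a regular sequence that is positive exactly on $[0:\ell]$, such that

$$(K_A-i)y_{i+1}+G(b_i)+q_Ai\ge\lambda,\qquad i\in[0:K_A],\tag{15}$$

with equality for $i\le\ell$, and

$$W(b_{i-1})\ge W(b_i)+2q,\qquad i\in[\ell].\tag{16}$$

*Case $q_A>Qq_B$.* By (13) and (15), the left side of (11) is at least $\lambda$. For $i\le\ell$, put $j_i=\min\{\lfloor W(b_i)/(2q)\rfloor,K_B\}$. Let $i_0$ be the last index with $j_i=K_B$, or $0$ if there is none. By (16), the pairs $(i,j_i)$, $i\in[i_0:\ell]$, form a staircase.

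Multiply the equalities in (15) by its weights and add. By (4), the terms in $b_i$ cancel for $i_0<i\le\ell$. At the first end, $b_{i_0}=1$ or its coefficient vanishes. At the last end, $b_{\ell+1}=0$ or its coefficient vanishes. The result is $D'+q_Ar_A'+q_Br_B'=\lambda$ for the point (5). Thus $\lambda\ge\Phi$, which proves (11).

*Case $q_B\le q_A\le Qq_B$.* Put $\bar q=(K_Aq_A+K_Bq_B)/K$. The MAN schemes show that

$$\Phi\le M_K(\bar q)\triangleq\min_{t\in[0:K]}\Big\{\frac{K-t}{t+1}+t\bar q\Big\}.$$

We prove that the left side of (11) is at least $M_K(\bar q)$. It is linear in the prices, so for fixed $\bar q$ only the price ratios $1$ and $Q$ need to be checked. Ratio $1$ follows from Lemma 2 with $g_k(v)=1/|\mathcal S_v|$.

For ratio $Q$, fix $s\in[K]$ and put $\gamma=1/(s(s+1))$. Take $b_i=\gamma u(u+1)$ with $u=(s-i)^+$. Then $y_i=\gamma(2s+1-i)$ for $i\le s$, and $y_i=1/i$ for $i\ge s$. So the sequence is regular. A product of consecutive integers is nonnegative, which gives, for all $i,j$,

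$$y_{i+1}\ge\gamma(2s-i),\qquad\frac{b_i}{j+1}\ge\gamma(2s-2i-j).$$

Choose $q_A=\gamma(K_A+2K_B+1)$ and $q_B=\gamma(K_B+1)$. With $t=i+j$, the expression in (13) is at least $\gamma[2sK-s(s-1)+(t-s)(t-s+1)]$. Therefore

$$D+\gamma(K_A+2K_B+1)r_A+\gamma(K_B+1)r_B\ge\gamma\big(2sK-s(s-1)\big).\tag{17}$$

The right side is the value of $M_K$ at its breakpoint $\bar q=\gamma(K+1)$. The function $M_K$ vanishes at zero, is linear between breakpoints, and is constant beyond the largest one. Convex combinations and monotonicity in the prices now give the bound for every $\bar q$. ∎

The bound applies to the staircases themselves. Hence $\Phi=\lambda$ in the first case and $\Phi=M_K(\bar q)$ in the second.

### D. The Upload in Theorem 2

Again let $q_A\ge q_B=q>0$. We use the notation of Section V-C for the smaller system $(K_A,K_B-1)$, so now $\nu=K_B$. It suffices to show that

$$L+q_Ar_A+qr_B\ge q+\Phi(q_A,q),\tag{18}$$

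since the right side is attained by a point of $\Sigma(K_A,K_B-1)+(0,1,0)$.

Suppose first that $q_A>Qq$, and take the sequence of Lemma 3. Let $\mathcal S_v$ have $i$ members in $\mathcal A$ and $j$ in $\mathcal B$. Put $\kappa(v)=0$ if $j=0$, and otherwise

$$\kappa(v)=\min\{y_i,\ b_i/(j-1)\}.$$

The first entry is omitted if $i=0$, and the second if $j=1$. One entry remains, since $|\mathcal S_v|\ge2$. By (12), subadditivity and Lemma 1(b),

$$NL+\hat F_U(\kappa)\ge\sum_{k\in\mathcal A}\Lambda_k^U(y)+\sum_{k\in\mathcal B}\Lambda_k^U\Big(\frac{b+\kappa}j\Big).$$

Each argument on the right is at least $\kappa$ on the corresponding set $\mathcal J_k$. Lemma 1(c) therefore cancels $\hat F_U(\kappa)$. Collecting terms as before, a file with $(i,j)\ne(0,0)$ holders contributes

$$(K_A-i)y_{i+1}+(\nu-j)\min\Big\{\frac{b_i}j,\ \frac{b_i+y_i}{j+1}\Big\}+q_Ai+qj.\tag{19}$$

Here the first entry is omitted if $j=0$, and the second if $i=0$. We show that (19) is at least $\lambda+q$. Regularity gives $b_i+y_i\ge b_{i-1}$ for $i\ge1$.

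1. Suppose that the first entry is the minimum, or that $j=\nu$. Then $(\nu-j)b_i/j+qj\ge G(b_i)+q$, and (15) applies.

2. Suppose that the second entry is the minimum, $j<\nu$, and $b_i>0$. Put $z=b_i+y_i$ and $w=W(z)$. By (16), $w\ge W(b_i)+2q$. Hence (14) gives $G(b_i)\le G(z)-2q+\Delta(w)$. Moreover,
$$\Delta(w)\le\frac w\nu\le\frac z{j+1}+q,\qquad G(z)\le\frac{\nu-1-j}{j+1}z+qj.$$
Thus $G(b_i)+q\le(\nu-j)z/(j+1)+qj$, and (15) applies again.

3. The remaining case is $b_i=0$ and $j=0$. Put $T(i)=(K_A-i)/(i+1)+q_Ai$, so that (19) equals $T(i)+\nu/i$. By (15), $T(i)\ge\lambda$, which suffices if $q\le\nu/i$. If $q>\nu/i$, then
$$T(i)-T(i-1)=q_A-\frac{K_A+1}{i(i+1)}\ge Qq-\frac{(K_A+1)q}{2\nu}\ge q.$$
Since $b_{i-1}\le1/i$, we have $G(b_{i-1})\le\nu/i$. So (15) at $i-1$ gives $T(i-1)+\nu/i\ge\lambda$, and the claim follows.

This proves (18) for $q_A>Qq$, and by continuity for $q_A=Qq$.

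For price ratios in $[1,Q]$, the right side of (18) is $q+M_{K-1}(\bar q)$, where $\bar q$ is the mean price in the smaller system. At ratio $1$, the bound follows from Lemma 2 with $g_k(v)=1/(|\mathcal S_v|-1)$. For fixed $\bar q$, both sides are affine in the prices, so the intermediate ratios follow. ∎

## VI. Conclusion

We determined the upload–download region of a star network whose nodes form computation-limited classes. The simultaneous optimality found in [6] generally fails once the budgets are individual. With unconstrained computation and two storage sizes, we determined each of the two minimum loads. The joint region in that case remains open, as does the problem for arbitrary budgets. Theorem 3 shows that a general solution will need more than clique schemes.

## Appendix A: Proof of Lemma 3

Write $n=K_A$. Given $\lambda$, start from $b_0=1$ and define $b_1,\ldots,b_n$ by equality in (15) for $i<n$. Call $\lambda\ge0$ admissible if every $b_i\ge0$ and (15) holds at $i=n$.

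Zero is admissible, since then every $b_i\ge1$. The admissible set is closed, and the condition $b_1\ge0$ bounds it. Take its largest element. By continuity, some $b_i$ vanishes or (15) is an equality at $n$. Let $\ell+1$ be the first index at which $b_i$ vanishes, with $\ell=n$ if there is none. Put $\varphi_i=b_i-b_{i+1}$.

*1) The sequence $y_i$ is nonincreasing.* Define $e_i=q_A-y_i-G(b_{i-1})+G(b_i)$. Subtracting consecutive relations (15) gives

$$e_i=(n-i)(y_i-y_{i+1})\quad(i<n),\qquad e_n\ge0.$$

We also have the identities

$$\varphi_i-\varphi_{i-1}=(i+1)(y_{i+1}-y_i)-(i-1)(y_i-y_{i-1}),$$

$$e_{i+1}-e_i=-(y_{i+1}-y_i)+G(b_{i+1})-2G(b_i)+G(b_{i-1}).$$

Suppose that $i$ is the first index with $e_i<0$. The first identity gives $\varphi_i\ge\varphi_{i-1}$, that is, $b_{i-1}+b_{i+1}\le2b_i$. Since $G$ is concave and nondecreasing, the second identity gives $e_{i+1}<e_i$.

If $i+1<n$, it follows that $y_{i+2}-y_{i+1}>y_{i+1}-y_i>0$, and hence $\varphi_{i+1}\ge\varphi_i$. The argument repeats until it yields $e_n<0$, a contradiction.

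*2) Truncation.* Suppose that $\ell<n$. The convex function $T(i)=(n-i)/(i+1)+q_Ai$ satisfies $T(\ell)=\lambda-G(b_\ell)\le\lambda$. By admissibility, $T(\ell+1)\ge\lambda$. Thus $T(i)\ge\lambda$ for all $i>\ell$.

We may therefore reset $b_i=0$ and $y_i=1/i$ for $i>\ell$. This preserves (15) and the monotonicity of $y_i$. If $\ell=n$, set $b_{n+1}=0$.

*3) Proof of (16).* Put $w_i=W(b_i)$. Multiply the equality at $i$ in (15) by $i+1$, and subtract $i$ times the equality at $i-1$. For $i\in[0:\ell]$, this gives

$$(n-i)\varphi_i+w_i-i\big(G(b_{i-1})-G(b_i)\big)=\lambda+1-2q_Ai,\tag{20}$$

where the last term on the left is zero for $i=0$.

Call $i$ *short* if $\varphi_i<\Delta(w_i)$. The index $\ell$ is not short. An index $i<\ell$ is short exactly when $w_{i+1}>w_i-2q$. Define

$$E(i,w)=(n-i)\Delta(w)+w-i\big(2q-\Delta(w+2q)\big),$$

which is increasing in $w$. Since $\Delta$ is $(1/\nu)$-Lipschitz, for $i<n$ we have

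$$\begin{aligned}E(i,w)-E(i+1,w-2q)&=4q+(n-i-1)\big(\Delta(w)-\Delta(w-2q)\big)+i\big(\Delta(w+2q)-\Delta(w)\big)\\&\le4q+\frac{2q(n-1)}\nu=2Qq.\end{aligned}$$

Suppose that a short index exists. Let $i$ be the first one, and let $i'>i$ be the next index that is not short. By (14) and (20),

$$\lambda+1-2q_Ai\le E(i,w_i),$$

$$\lambda+1-2q_Ai'\ge E(i',w_{i'})\ge E\big(i',w_i-2q(i'-i)\big).$$

Subtracting gives $2q_A(i'-i)\le2Qq(i'-i)$, contrary to $q_A>Qq$. So no index is short, and (16) holds. In particular, $b_i$ is nonincreasing, and the sequence is regular. ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* By (1b), the mean group size of node $k$ is at most $1+\tau_k-h_k/(1-m_k)$. The function $\psi$ is convex and strictly decreasing. So $D$ is at least (3), with equality only if every $h_k=0$. In that case every $x'_{k,s}=0$, and

$$L\ge L_0\triangleq\sum_k(1-m_k)\psi(\tau_k).$$

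Self-served groups of sizes $\lfloor\tau_k\rfloor+1$ and $\lceil\tau_k\rceil+1$ attain both values. It remains to decide when $L^*=L_0$.

In either kind of group, an IV computed $t$ times costs upload $1/t$. By convexity, $L\ge\psi(\bar\tau)\sum_k(1-m_k)$, where $\bar\tau$ is the mean of the $\tau_k$ with weights $1-m_k$. This equals $L_0$ if all the $\tau_k$ lie between two consecutive integers.

Otherwise, $t=\lfloor\min_k\tau_k\rfloor$ and $t'=\lceil\max_k\tau_k\rceil$ satisfy $t'\ge t+2$. Let a node with the largest $\tau_k$ move an amount $\epsilon$ from size $t'+1$ to size $t'$. Use the freed computation to help an amount $\epsilon$ of size $t+1$ at a node with the smallest $\tau_k$. This is a solution of (1), and its upload differs from $L_0$ by

$$\frac{\epsilon}{t'(t'-1)}-\frac{\epsilon}{t(t+1)}<0.\qquad∎$$

*Corollary 2.* Put $\epsilon=K^{-1/3}$, and round both budgets down to multiples of $\epsilon$. This creates $O(\epsilon^{-2})$ classes. A class that violates (2) has $O(1)$ nodes. Call these nodes exceptional, and lower their computation budgets to their storage budgets. Now (2) holds everywhere.

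Take a solution of (1) for the original budgets. Mix it, with weight $\theta$, with the solution that uses only self-served pairs. This leaves slack $\theta\mu$ in each constraint (1b).

Serve the exceptional nodes in helped groups of size one, and cancel the help that they gave. Serve the additional demand caused by rounding in self-served pairs. Spread the missing help, of total amount $O(\epsilon^{-2})$, over the other nodes. Each of them needs slack $O(\epsilon+\epsilon^{-2}/K)=O(\epsilon)$, so $\theta=O(\epsilon)$ suffices.

Theorem 1 achieves the new solution, whose loads have grown by $O(K^{2/3})$. Both loads of every point of $\mathcal P$ are at least $\sum_k(1-m_k)/(1+\tau_k)=\Omega_\mu(K)$. ∎

*Corollary 3.* The schemes of Section IV-B apply to the pieces of each library file, for every demand. For the converse, fix distinct demands and treat the library bits as the IVs. The bounds of Sections V-C and V-D give each missing bit a weight that depends only on its receiver and its holders. Average over all distinct demands. Each user then requests a uniformly chosen file, and the same sums (13) and (19) result. ∎

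## Appendix C: Proof of Theorem 3

*The linear scheme.* Take $N=42$. Store five files at each pair in $\{2,3,4,5\}$, and six files at each of $\{1,4\}$ and $\{1,5\}$. Write $v_k^{ab}$ for an IV of node $k$ from a file stored at $\{a,b\}$.

Twenty MAN signals serve nodes $2,\ldots,5$ on the first $30$ files. Next, send five signals of the form $v_1^{45}\oplus v_4^{15}\oplus v_5^{14}$. Nodes $4$ and $5$ now lack one IV each. For these, send

$$Y_1=v_1^{24}\oplus v_2^{14}\oplus v_4^{15}\oplus v_5^{14},\qquad Y_2=v_1^{25}\oplus v_4^{15}\oplus v_5^{14}.$$

Node $1$ decodes one IV from each signal. Node $4$ decodes from $Y_1$, node $5$ from $Y_2$, and node $2$ from $Y_1\oplus Y_2$. The last step is interference alignment in the sense of [22].

Node $1$ still lacks $23$ IVs. Eight are known to node $2$, ten to node $3$, and five more to both. Nodes $2$ and $3$ lack $11$ and $12$ IVs, all known to node $1$. So $23$ pairwise XORs finish the delivery, and $D=50/42$.

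*Clique schemes.* Their optimum is the value of a finite linear program. Take an optimal fractional solution that delivers each bit once and is invariant under the swaps $2\leftrightarrow3$ and $4\leftrightarrow5$.

Give a bit wanted by node $k$ and stored at $\mathcal T$ the value $(2-|\mathcal T\cap[k]|)^+/3$. In increasing order of their receivers, the terms of a clique XOR have values at most $2/3,1/3,0,\ldots$. So each XOR has value at most one.

If $|\mathcal T|=t$, then dropping the positive parts shows that the values for all $k\notin\mathcal T$ sum to at least

$$3-\frac13\sum_{j\in\mathcal T}(6-j)+\frac{(t-1)(t-2)}6.$$

Hence $D\ge3-\frac13\sum_j(6-j)m_j=25/21$.

Suppose that equality holds. Then every XOR has value one, all storage is used, and every file has one or two holders. Since $\sum_jm_j=2$, every file has two. No bit is sent alone.

In an XOR for a pair $j<k$, the bit of node $k$ must have a holder larger than $k$. So node $5$ is in no pair, and by symmetry neither is node $4$. For the same reason, in a pair $\{1,2\}$ or $\{1,3\}$, the bit of the second node comes from $\{1,4\}$ or $\{1,5\}$.

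Let $a_{jk}$ be the fraction of files stored at $\{j,k\}$. The demands of nodes $4$ and $5$, and all demands on the files at $\{4,5\}$, are served by triples. Thus $a_{j4}=a_{j5}=a_{45}$ for $j\le3$. From $m_4=1/2$, these fractions equal $7/56$. From $m_1=2/7$, we get $a_{12}=a_{13}=1/56$.

The XORs that serve node $1$ therefore have the following total lengths:

- $7/56$ for the triple $\{1,4,5\}$;
- $4/56$ for the four triples with one node from $\{2,3\}$ and one from $\{4,5\}$;
- at most $1/56$ for the triple $\{1,2,3\}$;
- at most $4(7-1)/56$ for the pairs.

Their sum is at most $36/56$, whereas node $1$ needs $40/56$. So equality is impossible. ∎

## References

[1] J. Dean and S. Ghemawat, "MapReduce: Simplified data processing on large clusters," *Commun. ACM*, vol. 51, no. 1, 2008.

[2] S. Li, M. A. Maddah-Ali, Q. Yu, and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

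[3] Y. H. Ezzeldin, M. Karmoose, and C. Fragouli, "Communication vs distributed computation: An alternative trade-off curve," in *Proc. IEEE ITW*, 2017.

[4] Q. Yan, S. Yang, and M. Wigger, "Storage-computation-communication tradeoff in distributed computing: Fundamental limits and complexity," *IEEE Trans. Inf. Theory*, 2022.

[5] S. Li, Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "A scalable framework for wireless distributed computing," *IEEE/ACM Trans. Netw.*, vol. 25, 2017.

[6] Q. Yan, X. Tang, M. Tao, and Q. Huang, "A fundamental tradeoff among storage, computation, and communication for distributed computing over star network," arXiv:2301.03788.

[7] M. Kiamari, C. Wang, and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[8] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

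[9] A. M. Ibrahim, A. A. Zewail, and A. Yener, "Coded caching for heterogeneous systems: An optimization perspective," arXiv:1810.08187.

[10] B. Asadi, L. Ong, and S. J. Johnson, "Centralized caching with unequal cache sizes," in *Proc. IEEE ITW*, 2018.

[11] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715.

[12] N. Woolsey, R.-R. Chen, and M. Ji, "A new combinatorial coded design for heterogeneous distributed computing," arXiv:2007.11116.

[13] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[14] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," arXiv:2001.04810.

[15] P. Krishnan, L. Natarajan, and V. Lalitha, "An umbrella converse for data exchange: Applied to caching, computing, and shuffling," arXiv:2010.10459.

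[16] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," arXiv:1108.2489.

[17] Y. Liu and P. Sadeghi, "Generalized alignment chain: Improved converse results for index coding," arXiv:1901.09183.

[18] J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in *Combinatorial Structures and Their Applications*, 1970.

[19] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, 1983.

[20] Q. Yu, S. Li, M. A. Maddah-Ali, and A. S. Avestimehr, "How to optimally allocate resources for coded distributed computing?" in *Proc. IEEE ICC*, 2017.

[21] Ç. Yapar, K. Wan, R. F. Schaefer, and G. Caire, "On the optimality of D2D coded caching with uncoded cache placement and one-shot delivery," *IEEE Trans. Commun.*, 2019.

[22] H. Maleki, V. R. Cadambe, and S. A. Jafar, "Index coding: An interference alignment perspective," *IEEE Trans. Inf. Theory*, 2014.
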